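\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\one}{{\bf 1}}
\newcommand{\bd}{{\partial\Omega}}

\begin{document}
\title{Quadratic Growth is Necessary and Sufficient for Uniform $L^2$ Stabilization of the Two Dimensional Viscous Burgers' Equation by Monotone Neumann Feedback on Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kundu and Pani stabilized the constant steady states of the two dimensional viscous Burgers' equation by a cubic Neumann feedback law. We determine how far the cubic growth can be lowered. The domain is bounded and convex, the data are bounded, and the law $g$ is odd, nondecreasing and locally Lipschitz, with $g(s)\ge ks$ for $s\geq0$ and some $k>0$. We prove that the deviation $w$ from the steady state obeys $\norm{w(t)}_{L^2}\le Ce^{-\alpha t}\norm{w_0}_{L^2}$, with constants independent of the data, if and only if $\liminf_{s\to\infty}g(s)/s^2>0$. In particular, an arbitrarily small quadratic term is enough. If the condition fails, every solution still decays, but for large $R$ some data of norm at most $R$ first reach norm $cR^2$. On the unit square the overshoot is then infinite: data with $\norm{w_0}_{L^2}\le 29\nu$, where $\nu$ is the viscosity, reach arbitrarily large $L^2$ norms. For a linear law on the square, the supremum of $\norm{w(t)}_{L^2}$ over these data is of exact order $1/t$ as $t\to0$.
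\end{abstract}

\noindent Keywords: 2D viscous Burgers' equation, boundary feedback control, minimal growth, overshoot, lower bound, comparison principle\\
AMS subject classification: 35B51, 35K61, 93B52, 93D15

\section{Introduction}
Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with outer unit normal $n$, let $\nu>0$, and write $\one=(1,1)$. We study the boundary control problem
\begin{align}
&u_t-\nu\Delta u+u(\nabla u\cdot\one)=0&&\text{in }\Omega\times(0,\infty),\label{u1}\\
&\frac{\partial u}{\partial n}=v&&\text{on }\bd\times(0,\infty),\\
&u(\cdot,0)=u_0&&\text{in }\Omega.
\end{align}
Each constant $w_d$ is a steady state for $v=0$. To drive $w=u-w_d$ to zero, one applies a feedback $v=-g(w)/\nu$. We say that $g$ stabilizes \emph{uniformly} if there are $C,\alpha>0$, independent of $w_0=u_0-w_d$, such that
\begin{equation}\label{U}
\norm{w(t)}_{L^2(\Omega)}\le Ce^{-\alpha t}\norm{w_0}_{L^2(\Omega)}\qquad\text{for all }t\ge0,\ w_0\in L^\infty(\Omega).
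\end{equation}

In one dimension, linear laws with large data were studied by Ly, Mease and Titi \cite{lmt} and by Byrnes, Gilliam and Shubov \cite{bgs}. Krstic \cite{krstic} introduced a cubic law which makes the $L^2$ norm a Lyapunov functional; see also Balogh and Krstic \cite{balogh}. One limitation of linear laws is known: Smyshlyaev, Meurer and Krstic \cite{smk} showed that their decay rate near a sharp shock profile is exponentially small. That result concerns the linearization at a nonconstant steady state.

In two dimensions, Thevenet, Buchot and Raymond \cite{tbr} obtained local stabilization. Kundu and Pani \cite[Lemma 3.1]{kp} proved \eqref{U}, with $C=1$, for
\[
g(s)=2(c_0+w_d)s+\frac{2}{9c_0}s^3,\qquad c_0>0,\quad w_d\geq0 .
\]
Cubic feedback is also used in the recent work of Singh and Kundu \cite{sk}. The cubic term is designed for the identity
\begin{equation}\label{energy}
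\frac12\frac{d}{dt}\int_\Omega w^2dx+\nu\int_\Omega|\nabla w|^2dx
=-\int_\bd\Big(g(w)w+\Big(\frac{w_d}2w^2+\frac13w^3\Big)n\cdot\one\Big)d\Gamma .
\end{equation}
The same identity gives \eqref{U} for odd laws with $g(s)\ge ks+\frac{\sqrt2}{3}s^2$ for $s\ge0$ and $k>|w_d|/\sqrt2$. For a small quadratic coefficient, or for slower growth, its right hand side has no sign. Yet in \cite[Example 5.4]{kp} a linear law performs well numerically for a forced problem on the unit square. This raises the question of whether the nonlinear term is needed by the equation or only by the proof. We know of no earlier necessary condition on the growth of $g$ for \eqref{U}.

We answer the question for constant steady states. Call $g$ \emph{admissible} if it is odd, nondecreasing and locally Lipschitz, and $g(s)\ge ks$ for $s\ge0$ with some $k>0$. Define the overshoot by
\[
\Phi(R)=\sup\big\{\norm{w(t)}_{L^2(\Omega)}:\ t\ge0,\ w_0\in L^\infty(\Omega),\ \norm{w_0}_{L^2(\Omega)}\le R\big\},
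\]
and consider the condition
\begin{equation}\label{Q}
\liminf_{s\to\infty}\frac{g(s)}{s^2}>0 .
\end{equation}
For every admissible law and every $w_d\in\mathbb R$, we prove the following.
\begin{itemize}
\item If \eqref{Q} holds, however small the limit, then \eqref{U} holds (Theorem \ref{thm:suff}).
\item If \eqref{Q} fails, then $\Phi(R)\ge cR^2$ for large $R$, and so \eqref{U} is false (Theorem \ref{thm:flat}).
\item If \eqref{Q} fails and $\Omega$ has a tip, that is, a corner pointing in the direction $\pm\one$ in the sense of \eqref{tip}, then $\Phi(R)$ is finite for small $R$ and infinite for all $R\geq R_*$, with an explicit $R_*$ (Theorem \ref{thm:tip}). The unit square has a tip, and there $R_*=16\sqrt\pi\,\nu$.
\item For a linear law on a domain with a tip, the supremum of $\norm{w(t)}_{L^2}$ over data of norm at most $R$ is of exact order $1/t$ as $t\to0$, for each $R\geq R_*$ (Theorem \ref{thm:lin}).
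\end{itemize}
All admissible laws drive all solutions to zero (Lemma \ref{lem:univ}). The obstruction is therefore a transient, reminiscent of the peaking phenomenon of Sussmann and Kokotovi\'c \cite{peak}, although here the gain is fixed. A tall, narrow bump at the inflow boundary emits a shock, and the boundary refills the region behind the shock faster than a subquadratic law can lower the height.

Two tools are borrowed. Comparison with the rarefaction wave $x/t$, which gives bounds independent of the data, is classical; see Coron \cite{coron} for its use in control. Subsolutions made of a travelling front minus a correction go back to Fife and McLeod \cite{fm}.

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$, and $\norm{\cdot}_1$ for the norm of $H^1(\Omega)$. Also $s_+=\max\{s,0\}$, $B_r=\{|x|<r\}$, and $1_S$ is the indicator of $S$. The positive constants $c,C,\alpha$ may change from line to line. Except in Lemma \ref{lem:comp}, they never depend on the initial data.

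Section 2 sets up the closed loop problem. Section 3 proves that \eqref{Q} is sufficient, and Section 4 proves the lower bounds. Section 5 works out the case of the unit square.

\section{Preliminaries and problem formulation}
A bounded convex domain is Lipschitz, so the following standard inequalities hold for $\varphi\in H^1(\Omega)$.\\
{\bf Trace and Gagliardo--Nirenberg inequalities:}
\begin{equation}\label{GN}
\norm{\varphi}^2_{L^2(\bd)}\le C\norm{\varphi}\norm{\varphi}_1,\qquad
\norm{\varphi}^2_{L^4(\Omega)}\le C\norm{\varphi}\norm{\varphi}_1 .
\end{equation}
{\bf Friedrichs's inequality:}
\begin{equation}\label{Fr}
\norm{\varphi}_1^2\le C\big(\norm{\nabla\varphi}^2+\norm{\varphi}^2_{L^2(\bd)}\big).
\end{equation}
Fix a disc in $\Omega$ with centre $x_0$ and radius $r_0$. Put $\psi(x)=|x-x_0|^2/(2r_0)$ and $D=\operatorname{diam}(\Omega)/r_0\geq2$. Every supporting line of $\Omega$ is at distance at least $r_0$ from $x_0$. Hence
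\begin{equation}\label{psi}
\frac{\partial\psi}{\partial n}\ge1\ \text{ a.e. on }\bd,\qquad |\nabla\psi|\le D\ \text{ and }\ \Delta\psi=\frac2{r_0}\ \text{ in }\Omega .
\end{equation}

The closed loop problem is
\begin{equation}\label{P}
\mathcal Lw:=w_t-\nu\Delta w+(w_d+w)\nabla w\cdot\one=0,\qquad
\nu\frac{\partial w}{\partial n}+g(w)=0,\qquad w(0)=w_0 .
\end{equation}
We work with bounded functions in $L^2(0,T;H^1(\Omega))$ whose time derivative lies in $L^2(0,T;H^1(\Omega)')$. Such a function is a \emph{subsolution} if, for a.e.\ $t$ and all $0\le\varphi\in H^1(\Omega)$,
\begin{equation}\label{weak}
\langle w_t,\varphi\rangle+\nu(\nabla w,\nabla\varphi)+\big((w_d+w)\nabla w\cdot\one,\varphi\big)+\int_\bd g(w)\varphi\,d\Gamma\le0 .
\end{equation}
It is a \emph{supersolution} if the reverse inequality holds, and a \emph{solution} if it is both. Since $g$ is odd, $-w(-x,t)$ solves \eqref{P} on $-\Omega$ with $-w_d$ in place of $w_d$. This \emph{reflection} turns upper bounds for $w$ into lower bounds.

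\begin{lemma}\label{lem:comp}
Let $g$ be odd, nondecreasing and locally Lipschitz. If $w_1$ is a subsolution and $w_2$ is a supersolution, then $z=(w_1-w_2)_+$ satisfies $\norm{z(t)}\le e^{Ct}\norm{z(0)}$, where $C$ depends on a bound for $|w_1|+|w_2|$. The two defining inequalities are needed only for $\varphi=z(t)$. Moreover, for $w_0\in L^\infty(\Omega)$ problem \eqref{P} has a unique global solution, and $\norm{w(t)}_{L^\infty}\le\norm{w_0}_{L^\infty}$.
\end{lemma}
\begin{proof}
Put $b=w_d+(w_1+w_2)/2$. Subtract the two inequalities with $\varphi=z$, use the monotonicity of $g$, and integrate the convection term by parts. By \eqref{GN},
\[
\frac12\frac d{dt}\norm z^2+\nu\norm{\nabla z}^2\le(bz,\nabla z\cdot\one)-\int_\bd bz^2\,n\cdot\one\,d\Gamma\le C\norm z\norm z_1 .
\]
The inequalities of Young and Gr\"onwall give the first claim, and uniqueness follows. For existence, truncate $w$ at the levels $\pm M$, $M=\norm{w_0}_{L^\infty}$, in the coefficient $w_d+w$ and in $g(w)$. The truncated problem has bounded continuous coefficients, and the Galerkin method gives a global solution. Testing with $(\pm w-M)_+$ shows that $|w|\le M$, so the truncation is inactive.
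\end{proof}

\begin{remark}\label{rem:smooth}
A bounded $w_0$ is an $L^2$ limit of functions in $C_c^\infty(\Omega)$ whose $L^2$ and $L^\infty$ norms are no larger. By Lemma \ref{lem:comp}, $\Phi$ is unchanged if only data in $C_c^\infty(\Omega)$ are allowed. Our lower bounds for $\Phi$ thus hold within the smooth and compatible data used in \cite{kp}.
\end{remark}

\section{Stabilization results}
The first two lemmas hold for every admissible law. They reduce \eqref{U} to a bound for large data over a short time.

\begin{lemma}\label{lem:small}
Let $g$ be admissible. There is $\epsilon_0>0$ such that $\norm{w(t)}\le Ce^{-\alpha t}\norm{w_0}$ whenever $\norm{w_0}\le\epsilon_0$.
\end{lemma}
\begin{proof}
Test \eqref{P} with $\omega w$, where $\omega=\exp(-w_d\,x\cdot\one/\nu)$. The terms containing $w_d$ cancel, and
\[
\frac12\frac d{dt}\int_\Omega\omega w^2dx+\nu\int_\Omega\omega|\nabla w|^2dx+k\int_\bd\omega w^2d\Gamma\le C\norm w^2_{L^4}\norm{\nabla w}\le C\norm w\norm w_1^2 .
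\]
By \eqref{Fr}, the second and third terms on the left add up to at least $c\norm w_1^2$. Thus $\int_\Omega\omega w^2dx$ decays exponentially as long as $C\norm w\le c/2$. For small $\epsilon_0$ this condition persists for all time.
\end{proof}

\begin{lemma}\label{lem:univ}
Let $g$ be admissible. Then $\norm{w(t)}_{L^\infty}\le C(1+t^{-1})e^{-\alpha t}$ for all $t>0$ and all $w_0\in L^\infty(\Omega)$.
\end{lemma}
\begin{proof}
Choose $b$ with $x_1+b\ge2|w_d|+\nu/k$ in $\Omega$. For $0<\tau\le1$ and $0\le t\le1$, the function $U=(x_1+b)/(t+\tau)-w_d$ satisfies $\mathcal LU=0$ and $kU\ge\nu/(t+\tau)=\nu|\nabla U|$. So it is a supersolution, and $U(0)\ge w_0$ when $\tau$ is small. By comparison and reflection, $|w|\le C_0/t$ for $t\le1$, with $C_0$ independent of $w_0$.

Next let $\nu\lambda=|w_d|+2C_0+1$ and $\phi=2-\epsilon e^{\lambda x_1}$, with $\epsilon>0$ so small that $\phi\ge1$ and $\nu|\nabla\phi|\le k$ in $\Omega$. For $t\geq1$, the function $U=C_0e^{-\alpha(t-1)}\phi$ satisfies $\nu\,\partial U/\partial n+kU\ge0$ and
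\[
\mathcal LU\ge C_0e^{-\alpha(t-1)}\big(\epsilon\lambda e^{\lambda x_1}-2\alpha\big)\ge0
\]
if $\alpha$ is small. Comparison from time $1$ and reflection finish the proof.
\end{proof}

\subsection{A model problem}
Fix any $\kappa>0$ and consider
\begin{equation}\label{model}
W_t-\nu\Delta W+W\nabla W\cdot\one=0,\qquad\nu\frac{\partial W}{\partial n}+\kappa W|W|=0,
\end{equation}
with a bounded initial value $W_0\ge0$. Then $W\ge0$. In this subsection all constants depend only on $\Omega$, $\nu$ and $\kappa$.

Choose $\theta\in(0,\kappa]$ so small that
\[
\Gamma_\theta=\{P\in\bd:\ n(P)\text{ exists and }n(P)\cdot\one<-\theta\}
\]
is not empty. Outside $\Gamma_\theta$ the feedback will dominate the convective flux. Define
\[
d(x)=\inf_{P\in\Gamma_\theta}\frac{(x-P)\cdot n(P)}{\one\cdot n(P)},\qquad x\in\mathbb R^2 .
\]
By convexity, $d\ge0$ on $\overline\Omega$ and $d=0$ on $\Gamma_\theta$. The function $d$ is concave, $|\nabla d|\le1/\theta$, and $d(x+s\one)=d(x)+s$, so that $\nabla d\cdot\one=1$. Green's formula for the mollifications of $d$, which are also concave, gives in the limit
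\begin{equation}\label{concave}
(\nabla d,\nabla\varphi)\ge-\frac1\theta\int_\bd\varphi\,d\Gamma\qquad\text{for }0\le\varphi\in H^1(\Omega).
\end{equation}
Set $K=\sqrt{4\nu/(\kappa\theta)}$ and $U=(d+K\sqrt t)/t$. Then $U_t+U\nabla U\cdot\one=K/(2t^{3/2})\geq0$ and $\kappa U^2\ge\nu/(\theta t)$. By \eqref{concave}, $U$ is a supersolution of \eqref{model}.

We shift the initial time to some $\tau\in(0,\frac12]$ with $K/\sqrt\tau\ge\norm{W_0}_{L^\infty}$, so that $W(\tau)=W_0$. No constant below depends on $\tau$. Comparison gives, for $t\geq\tau$,
\begin{equation}\label{barrier}
0\le W\le U\ \text{ in }\Omega,\qquad W\le K/\sqrt t\ \text{ on }\Gamma_\theta .
\end{equation}
Put $R=\norm{W_0}$ and $E=\sup_{\tau\le t\le1}\norm{W(t)}^2$, which is finite. The next lemma replaces the cubic boundary term of \eqref{energy} by a quadratic one.

\begin{lemma}\label{lem:trunc}
For $\tau\le T\le1$,
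\[
\frac34\norm{W(T)}^2\le R^2+\frac E2+\frac K{\sqrt T}\int_\tau^T\!\!\int_{\Gamma_\theta}W^2\,d\Gamma\,dt .
\]
\end{lemma}
\begin{proof}
Let $h(x)=\frac12U(x,T)$. Then $h\ge K/(2\sqrt T)$, with equality on $\Gamma_\theta$, and $\nabla h\cdot\one=1/(2T)$. Define
\[
J(t)=\int_\Omega\big(W^2-(W-h)_+^2\big)dx,\qquad\varphi=\min\{W,h\},
\]
so that $J'=2\langle W_t,\varphi\rangle$. We test \eqref{model} with $\varphi$.

For the diffusion term, $(\nabla W,\nabla\varphi)=\norm{\nabla\varphi}^2+(\nabla(W-h)_+,\nabla h)$. By \eqref{concave},
\begin{equation}\label{diff}
\nu(\nabla W,\nabla\varphi)\ge-\frac\nu{2\theta T}\int_\bd(W-h)_+\,d\Gamma\ge-\frac\kappa2\int_\bd W^2\varphi\,d\Gamma .
\end{equation}
The last step uses $\kappa W^2\varphi\ge\kappa h^2W\ge\nu W/(\theta T)$ where $W>h$.

For the convection term, let $\Pi(s,h)=\int_0^sr\min\{r,h\}\,dr$. For $s\geq0$ we have $0\le\Pi\le\frac12s^2\min\{s,h\}$ and $\partial_h\Pi=\frac12(s^2-h^2)_+$. Therefore
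\begin{align}
(W\nabla W\cdot\one,\varphi)&=\int_\bd\Pi(W,h)\,n\cdot\one\,d\Gamma-\frac1{4T}\int_\Omega(W^2-h^2)_+\,dx\notag\\
&\ge-\frac\theta2\int_\bd W^2\varphi\,d\Gamma-\frac K{2\sqrt T}\int_{\Gamma_\theta}W^2d\Gamma-\frac E{4T}.\label{conv}
\end{align}
Since $\theta\le\kappa$, the feedback term $\kappa\int_\bd W^2\varphi\,d\Gamma$ absorbs the integrals of $W^2\varphi$ in \eqref{diff} and \eqref{conv}. Hence
\[
J'\le\frac E{2T}+\frac K{\sqrt T}\int_{\Gamma_\theta}W^2d\Gamma .
\]
Clearly $J(\tau)\le R^2$. By \eqref{barrier}, $W(T)\le2h$, so $(W(T)-h)_+\le W(T)/2$ and $J(T)\ge\frac34\norm{W(T)}^2$. Integration over $(\tau,T)$ gives the claim.
\end{proof}

The bound $W^2\le K^2/t$ is not integrable at $t=0$, so \eqref{barrier} alone does not control the boundary integral. We shall use it only near $O(1+R^2)$ points of $\Gamma_\theta$.

\begin{lemma}\label{lem:flux}
For $\tau\le T\le1$ and every $L\ge1$,
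\[
\frac1{\sqrt T}\int_\tau^T\!\!\int_{\Gamma_\theta}W^2\,d\Gamma\,dt\le CL(1+R^2)+\frac{CE}{L^2},
\]
where $C$ is independent of $L$ and $T$.
\end{lemma}
\begin{proof}
\emph{Step 1: splitting the data.} By \eqref{GN}, every solution $V$ of \eqref{model} satisfies
\[
\frac12\frac d{dt}\norm V^2+\nu\norm V_1^2\le\nu\norm V^2+C\norm V\norm V_1^2 .
\]
Hence there is $\epsilon\in(0,1]$ such that $\norm{V(\tau)}\le\epsilon$ implies
\[
\sup_{[\tau,1]}\norm V^2+\int_\tau^1\norm V_1^2dt\le C\norm{V(\tau)}^2 .
\]
By \eqref{GN} and the Cauchy--Schwarz inequality, such a solution obeys
\begin{equation}\label{Vsmall}
\int_\tau^1\norm V_{L^4}^4dt\le C,\qquad\int_\tau^T\norm V^2_{L^2(\bd)}dt\le C\sqrt T\norm{V(\tau)}^2 .
\end{equation}

Let $y=(x_1-x_2)/\sqrt2$. Divide the range of $y$ on $\Omega$ by points $y_0<\dots<y_N$, with $N\le1+R^2/\epsilon^2$, so that each strip $S_j=\Omega\cap\{y_{j-1}<y<y_j\}$ has $\norm{W_01_{S_j}}\le\epsilon$. Let $V_j$ solve \eqref{model} with $V_j(\tau)=W_01_{S_j}$. Then $0\le V_j\le W$, and $V_j$ satisfies \eqref{Vsmall}.

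\emph{Step 2: comparing $W$ and $V_j$ in $S_j$.} Put
\[
z_j=W-V_j,\qquad\delta_j=\big(\min\{y-y_{j-1},\,y_j-y\}\big)_+,\qquad Z_j=z_j\delta_j^m,
\]
where the integer $m\ge2$ is chosen below. Note that $Z_j(\tau)=0$, $|\nabla\delta_j|\le1$ and $\nabla\delta_j\cdot\one=0$. We drop the index $j$ for the moment. The difference of the two convection terms is $\one\cdot\nabla(z^2/2+Vz)$. Testing the equation for $z$ with $z\delta^{2m}$ gives
\begin{align*}
\frac12\frac d{dt}\norm Z^2+\nu\norm{\nabla Z}^2&=\nu\norm{z\nabla(\delta^m)}^2+(VZ,\nabla Z\cdot\one)\\
&\quad-\int_\bd\Big[\kappa(z+2V)+\Big(\frac z3+V\Big)n\cdot\one\Big]Z^2d\Gamma .
\end{align*}
The square bracket is nonnegative outside $\Gamma_\theta$. On $\Gamma_\theta$ it is at least $-\sqrt2\,W\ge-\sqrt2K/\sqrt t$. By \eqref{GN}, the last two terms are thus at most
\[
C\norm V_{L^4}\norm Z^{1/2}\norm Z_1^{3/2}+\frac C{\sqrt t}\norm Z\norm Z_1 .
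\]
Young's inequality yields, for $t\le1$ and with a constant $A$ \emph{independent of $m$},
\[
\frac d{dt}\norm Z^2+\nu\norm Z_1^2\le A\Big(\frac1t+\norm V_{L^4}^4\Big)\norm Z^2+2\nu m^2\int_{S}z^2\delta^{2m-2}dx .
\]
Now fix $m\ge A+2$. Since $2\nu m^2\delta^{2m-2}\le\delta^{2m}/t+Ct^{m-1}$ and $0\le z\le W$,
\[
\frac d{dt}\norm{Z_j}^2+\nu\norm{Z_j}_1^2\le\Big(\frac{m-\frac12}t+A\norm{V_j}^4_{L^4}\Big)\norm{Z_j}^2+Ct^{m-1}\int_{S_j}W^2dx .
\]
Multiply by $t^{\frac12-m}\exp\big(-A\int_\tau^t\norm{V_j}_{L^4}^4ds\big)$ and integrate. The exponential is bounded below by \eqref{Vsmall}. Because the strips are disjoint, summation over $j$ gives
\[
t^{\frac12-m}\sum_j\norm{Z_j(t)}^2+\sum_j\int_\tau^ts^{\frac12-m}\norm{Z_j}_1^2\,ds\le CE\sqrt t .
\]
By \eqref{GN}, $\norm{Z_j}^2_{L^2(\bd)}\le C\big(t^{-1/2}\norm{Z_j}^2+t^{1/2}\norm{Z_j}_1^2\big)$. Consequently
\begin{equation}\label{Ztrace}
\sum_j\int_\tau^Tt^{-m}\norm{Z_j}^2_{L^2(\bd)}dt\le CE\sqrt T .
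\end{equation}

\emph{Step 3: the boundary integral.} A line parallel to $\one$ meets $\Gamma_\theta$ at most once, because $d$ vanishes on $\Gamma_\theta$ and increases strictly along the line. Also $|dy/d\Gamma|=|n\cdot\one|/\sqrt2\ge\theta/\sqrt2$ on $\Gamma_\theta$. So the part of $\Gamma_\theta$ where $\min_j|y-y_j|<L\sqrt t$ has length at most $CNL\sqrt t$. By \eqref{barrier}, it contributes at most $CNL\sqrt T$ to the double integral.

At every other point of $\Gamma_\theta$ we have $\delta_j\ge L\sqrt t$ for some $j$, and then
\[
W^2\le2V_j^2+2L^{-2m}t^{-m}Z_j^2 .
\]
By \eqref{Vsmall}, \eqref{Ztrace} and $\sum_j\norm{V_j(\tau)}^2=R^2$, these points contribute at most $C\sqrt T(R^2+L^{-2}E)$. Adding the two contributions proves the lemma.
\end{proof}

Insert Lemma \ref{lem:flux} into Lemma \ref{lem:trunc} and take the supremum over $T$. This gives
\[
\tfrac34E\le\big(\tfrac12+CL^{-2}\big)E+CL(1+R^2).
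\]
Fix $L$ with $CL^{-2}\le\frac18$, and undo the shift of time. We conclude that the solution of \eqref{model} with bounded $W(0)=W_0\geq0$ satisfies
\begin{equation}\label{modelbound}
\norm{W(t)}\le C\big(1+\norm{W_0}\big)\qquad\text{for }0\le t\le\tfrac12 .
\end{equation}

\subsection{General laws of at least quadratic growth}
\begin{theorem}\label{thm:suff}
Let $\Omega$ be bounded and convex, $w_d\in\mathbb R$, and let $g$ be admissible and satisfy \eqref{Q}. Then \eqref{U} holds.
\end{theorem}
\begin{proof}
By \eqref{Q}, there are $u_*,\kappa>0$ with $g(s-w_d)\ge\kappa s^2$ for $s\ge u_*$. Put $b=u_*+2$, and decrease $\kappa$ so that $\kappa b^2\psi\le\nu$ in $\Omega$. Let $W$ solve \eqref{model} with $W(0)=\max\{w_d+w_0,b\}$.

For $0\le t\le t_0$, the function $b-\kappa b^2\psi/\nu-t/t_0$ takes values in $[u_*,b]$. By \eqref{psi}, it is a subsolution of \eqref{model} if $t_0\le\frac12$ is small, independently of $w_0$. Hence $W\ge u_*$ on $[0,t_0]$.

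The function $u=w_d+w$ solves \eqref{u1}. Where $u>W$ we have $u>u_*$, and so $g(u-w_d)\ge\kappa u^2$. Thus $u$ satisfies the subsolution inequality for \eqref{model} with the test function $(u-W)_+$. Lemma \ref{lem:comp} gives $u\le W$ on $[0,t_0]$. Now \eqref{modelbound} bounds $w_+$, and reflection bounds $(-w)_+$. After decreasing $t_0$ if necessary,
\[
\norm{w(t)}\le C\big(1+\norm{w_0}\big)\qquad\text{for }0\le t\le t_0 .
\]
For $t\ge t_0$, Lemma \ref{lem:univ} gives $\norm{w(t)}\le Ce^{-\alpha t}$. These two bounds imply \eqref{U} for $\norm{w_0}\ge\epsilon_0$. Lemma \ref{lem:small} covers the remaining data.
\end{proof}

\section{Lower bounds}
In this section $g$ is admissible. A point $P\in\bd$ is called a \emph{tip} if, for some $\gamma>0$ and one choice of sign,
\begin{equation}\label{tip}
\pm(x-P)\cdot\one\ge\gamma|x-P|\qquad\text{for all }x\in\Omega .
\end{equation}
A convex polygon has a tip unless two of its sides are orthogonal to $\one$. By translation and reflection, we may assume that $P=0$ and that the sign is $+$.

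\subsection{A subsolution}
We treat two situations together. In both, $0\in\bd$.
\begin{itemize}
\item[(T)] The origin is a tip, with constant $\gamma$. We set $p(x)=|x|$.
\item[(F)] The normal $n(0)$ exists and $\gamma:=-n(0)\cdot\one>0$. We set $p(x)=-n(0)\cdot x$, and let $Y$ be the Cartesian coordinate along the tangent line at $0$, with $Y(0)=0$.
\end{itemize}
In both cases $\gamma\le\sqrt2$, and in $\Omega$ we have
\[
p>0,\qquad|\nabla p|=1,\qquad\nabla p\cdot\one\ge\gamma,\qquad\Delta p\le1/p .
\]
For a height $M\ge M_0:=\max\{17|w_d|/\gamma,\,2\nu/r_0\}$, define
\[
\mu=\frac{\gamma M}{2\nu},\qquad\beta=\frac{\gamma M\mu}{12},\qquad G=\frac{g(M)}\nu,\qquad T_M=\frac1{64DG},\qquad\ell_M=2MT_M .
\]
Let $F(\xi)=1/(1+e^\xi)$ be the viscous shock profile. It satisfies
\[
F'=-F(1-F),\qquad F''=|F'|(1-2F),\qquad|F'|\le\min\{\tfrac14,e^\xi\}.
\]
Let $\chi(s)=\frac92+\frac16(s-3)_+^2$ for $0\le s\le6$, and $\chi(s)=s$ for $s\ge6$. This function is $C^{1,1}$ and constant on $[0,3]$, and
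\[
s\le\chi\le\max\{s,6\},\qquad0\le\chi'\le\min\{1,s/6\},\qquad\chi''\le\tfrac13 .
\]
Our subsolution is $\underline w=MF(\xi)-q-Q$, where
\[
\xi=\chi(\mu p)-\beta t-12,\qquad q=\frac M{16}\big(2-e^{-\beta t}\big)+G\big(\psi-\psi(0)\big)+4DMGt .
\]
In case (T) we take $Q=0$. In case (F) we take $Q=M\cosh(\mu Y)\,e^{4M\mu t-L}$, with a parameter $L\ge6$.

On the cylinder $(\overline\Omega\cap B_{\ell_M})\times[0,T_M]$ we have $G|\psi-\psi(0)|\le M/32$ and $4DMGt\le M/16$. Hence $M/32\le q\le M/4$ there. Since $F(4)<1/32$ and $F(-6)>3/4$, the following implications hold on this cylinder:
\begin{align}
\underline w>0\quad&\Longrightarrow\quad\mu p<16+\beta t,\quad Q<M,\quad\underline w\le M,\label{supp}\\
\mu p\le6+\beta t\quad&\Longrightarrow\quad\underline w\ge M/2-Q.\label{core}
\end{align}

\begin{lemma}\label{lem:sub}
Let $0<t_*\le T_M$, and let $\mathcal P$ be the part of $(\overline\Omega\cap B_{\ell_M})\times[0,t_*]$ where $\underline w>0$. Assume that
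\begin{itemize}
\item[(a)] $|x|\le\frac34\ell_M$ on $\mathcal P$;
\item[(b)] the normal derivatives of $\chi(\mu p)$ and of $Q$ are nonnegative at a.e.\ point of $\mathcal P$ with $x\in\bd$.
\end{itemize}
If $w_0\ge0$ is bounded and $w_0\ge\underline w(\cdot,0)$ in $\Omega\cap B_{\ell_M}$, then $w\ge\underline w$ in $(\Omega\cap B_{\ell_M})\times[0,t_*]$.
\end{lemma}
\begin{proof}
We first show that $\mathcal L\underline w\le0$ a.e.\ on $\mathcal P$. Differentiation and $\nu\mu=\gamma M/2$ give
\[
\mathcal L\underline w=M^2\mu|F'(\xi)|\,I_1+I_2+I_3,
\]
where
\begin{align*}
I_1&=\frac\gamma{12}-\frac{w_d+\underline w}M\,\chi'\,\nabla p\cdot\one-\frac\gamma2(1-2F)\chi'^2+\frac\gamma2\Big(\chi''+\frac{\chi'\Delta p}\mu\Big),\\
I_2&=-q_t+\nu\Delta q-(w_d+\underline w)\nabla q\cdot\one,\\
I_3&=-Q_t+\nu\Delta Q-(w_d+\underline w)\nabla Q\cdot\one .
\end{align*}
The condition $M\ge M_0$ gives $\sqrt2|w_d|/M\le\gamma/12$ and $|w_d+\underline w|\le2M$ on $\mathcal P$. Also $\chi'\Delta p/\mu\le1/6$.

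Where $\mu p>6$, we use $\underline w/M=F-(q+Q)/M>0$ and $q\le M/4$ to obtain
\[
I_1\le\frac\gamma{12}+\frac\gamma{12}-\gamma\Big(F-\frac{q+Q}M\Big)-\frac\gamma2+\gamma F+\frac\gamma{12}\le\frac{\gamma Q}M .
\]
Where $\mu p<6$, we have $I_1\le\gamma(\frac1{12}+\frac1{12}+\frac12+\frac14)\le\gamma$ and $|F'(\xi)|\le e^{-6-\beta t}$. Since $\gamma M^2\mu=12M\beta$ and $12e^{-6}<1/16$, in both regions
\[
M^2\mu|F'(\xi)|\,I_1\le\frac{M\beta}{16}e^{-\beta t}+\frac\gamma4M\mu Q .
\]
By \eqref{psi} and $2\nu/r_0\le M$,
\[
I_2\le-\frac{M\beta}{16}e^{-\beta t}+MG\big(-4D+1+2\sqrt2D\big)\le-\frac{M\beta}{16}e^{-\beta t}.
\]
Finally, $|\nabla Q|\le\mu Q$ and $\Delta Q=\mu^2Q$, so that
\[
I_3\le\Big(-4+\frac\gamma2+2\sqrt2\Big)M\mu Q\le-\frac\gamma4M\mu Q .
\]
The last three estimates add up to $\mathcal L\underline w\le0$.

At the points of $\mathcal P$ on $\bd$, assumption (b) and \eqref{psi} give
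\[
\nu\frac{\partial\underline w}{\partial n}\le-\nu G=-g(M)\le-g(\underline w).
\]
Let $w_1=\underline w_+$ in $\Omega\cap B_{\ell_M}$ and $w_1=0$ in the rest of $\Omega$. By (a), $w_1$ is Lipschitz for $t\leq t_*$. Since $w\ge0$, the function $(w_1-w)_+$ vanishes outside $\mathcal P$. Green's formula now shows that $w_1$ satisfies \eqref{weak} with this test function, and Lemma \ref{lem:comp} gives $w_1\le w$.
\end{proof}

\subsection{Overshoot estimates}
\begin{theorem}\label{thm:flat}
Let $\Omega$ be bounded and convex, and let $g$ be admissible and violate \eqref{Q}. Then $\Phi(R)\ge cR^2$ for all $R\ge R_1$, where $c$ and $R_1$ depend only on $\Omega$ and $\nu$.
\end{theorem}
\begin{proof}
Place the origin at a boundary point where $n$ exists and $n\cdot\one<0$, and use case (F). Fix $L\ge6$, and let $M\to\infty$ along a sequence with $g(M)/M^2\to0$. Then
\[
\mu\to\infty,\qquad\mu\ell_M=\frac{\gamma M^2}{64D\,g(M)}\to\infty .
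\]
Put $t_*=L/(8M\mu)$. Then $\beta t_*=\gamma L/96$, and $t_*\le T_M$ as soon as $L\le4\mu\ell_M$. By \eqref{supp}, on $\mathcal P$ we have $\mu p<16+\beta t$ and $\mu|Y|<L+1$. Thus $\mu|x|\le2L+17$ on $\mathcal P$, and (a) holds for large $M$.

Near the origin, $\Omega=\{p>f(Y)\}$ with $f$ convex and $0\le f(Y)=o(|Y|)$. For large $M$, the boundary points with $\mu|x|\le2L+17$ therefore satisfy $\mu p<3$, so $\chi'(\mu p)=0$ there. Moreover $\partial Q/\partial n$ has the sign of $Yf'(Y)\ge0$. Hence (b) holds.

Let $w_0=M$ on $\Omega\cap\{\mu p<16,\ \mu|Y|<L+1\}$, and $w_0=0$ elsewhere. By \eqref{supp}, Lemma \ref{lem:sub} applies. For large $M$ the rectangle
\[
3<\mu p<6+\gamma L/96,\qquad\mu|Y|<L/4
\]
lies in $\Omega\cap B_{\ell_M}$. On it $Q(\cdot,t_*)\le Me^{-L/4}\le M/4$, and \eqref{core} gives $w(t_*)\ge M/4$. Since $M/\mu=2\nu/\gamma$,
\[
\norm{w_0}^2\le32(L+1)\Big(\frac{2\nu}\gamma\Big)^2,\qquad
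\norm{w(t_*)}^2\ge\frac{\gamma L^2}{16\cdot192}\Big(\frac{2\nu}\gamma\Big)^2 .
\]
For large $R$, choose $L$ so that the first right hand side equals $R^2$. The second is then at least $c^2R^4$.
\end{proof}

At a tip no lateral cutoff is needed, and the initial norm stays bounded. In case (T), let $w^M$ be the solution with initial value
\begin{equation}\label{seed}
w_0^M=M\,1_{\Omega\cap B_{\rho_M}},\qquad\rho_M=\frac{16}\mu=\frac{32\nu}{\gamma M}.
\end{equation}
By \eqref{tip}, $\Omega$ lies in a sector of half angle $\arccos(\gamma/\sqrt2)$. Hence, for every $M$,
\[
\norm{w_0^M}\le R_*:=\frac{32\nu}\gamma\sqrt{\arccos(\gamma/\sqrt2)} .
\]

\begin{theorem}\label{thm:tip}
Let $\Omega$ be bounded and convex with a tip, and let $g$ be admissible. If $M\ge M_0$ and $M^2\ge2048D\,g(M)/\gamma$, then
\begin{equation}\label{spread}
w^M(T_M)\ge\frac M2\ \text{ in }\Omega\cap B_{\gamma\ell_M/24},\qquad\norm{w^M(T_M)}\ge c\,\frac{M^2}{g(M)},
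\end{equation}
where $c$ depends only on $\Omega$, $\gamma$, $\nu$ and $k$. In particular, if \eqref{Q} fails, then $\Phi(R)\le CR$ for $R\le\epsilon_0$, while $\Phi(R)=\infty$ for $R\ge R_*$.
\end{theorem}
\begin{proof}
The second condition on $M$ says that $\rho_M\le\ell_M/2$. Also $\beta T_M/\mu=\gamma\ell_M/24$. So \eqref{supp} gives (a) with $t_*=T_M$, as well as $w_0^M\ge\underline w(\cdot,0)$ in $\Omega\cap B_{\ell_M}$. By convexity, $\partial p/\partial n=x\cdot n/|x|\ge0$, which is (b). Lemma \ref{lem:sub} and \eqref{core} prove the first part of \eqref{spread}.

Convexity gives $|\Omega\cap B_r|\ge|\Omega|\min\{1,r/\operatorname{diam}\Omega\}^2$, and $\ell_M\le\nu/(32Dk)$. Hence $\norm{w^M(T_M)}\ge cM\ell_M$, which is the second part. If \eqref{Q} fails, let $M\to\infty$ along a sequence with $M^2/g(M)\to\infty$. The bound for small $R$ is Lemma \ref{lem:small}.
\end{proof}

\begin{theorem}\label{thm:lin}
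Let $\Omega$ be bounded and convex with a tip, and let $g(s)=ks$ with $k>0$. There are $r_1,t_1,\tau_0>0$ such that
\[
w^M(t)\ge\frac{\tau_0}{2t}\ \text{ in }\Omega\cap B_{r_1}\qquad\text{whenever }0<t\le t_1\text{ and }M\ge\frac{3\tau_0}t .
\]
Consequently, for all $R\ge R_*$ and $0<t\le t_1$,
\[
\frac ct\le\sup\big\{\norm{w(t)}:\ w_0\in L^\infty(\Omega),\ \norm{w_0}\le R\big\}\le\frac Ct .
\]
\end{theorem}
\begin{proof}
Put $\tau_0=\nu/(64Dk)$ and $r_1=\gamma\tau_0/12$. Then $T_M=\tau_0/M$ and $\gamma\ell_M/24=r_1$. Choose $M_1$ so that \eqref{spread} and $\rho_M\le r_1$ hold for all $M\ge M_1$, and set $t_1=\tau_0/M_1$.

Given $t\le t_1$ and $M\ge3\tau_0/t$, define $M'$ by $T_M+T_{M'}=t$. Then $M_1\le\tau_0/t\le M'\le M/2$. By \eqref{spread}, $w^M(T_M)\ge w_0^{M'}$. Comparison and a second use of \eqref{spread} give
\[
w^M(t)\ge w^{M'}(T_{M'})\ge\frac{M'}2\ge\frac{\tau_0}{2t}\qquad\text{in }\Omega\cap B_{r_1}.
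\]
This proves the lower bounds. The upper bound is Lemma \ref{lem:univ}.
\end{proof}

Combining Sections 3 and 4 gives the main result.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\mathbb R^2$ be bounded and convex, $\nu>0$, $w_d\in\mathbb R$, and let $g$ be admissible. The following are equivalent:
\begin{itemize}
\item[(i)] $\liminf_{s\to\infty}g(s)/s^2>0$;
\item[(ii)] the uniform estimate \eqref{U} holds;
\item[(iii)] $\liminf_{R\to\infty}\Phi(R)/R^2=0$.
\end{itemize}
If $\Omega$ has a tip, they are also equivalent to
\begin{itemize}
\item[(iv)] $\Phi(R)<\infty$ for every $R>0$.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:suff}, (i) implies (ii). From (ii) we get $\Phi(R)\le CR$, hence (iii) and (iv). If (i) fails, then (iii) fails by Theorem \ref{thm:flat}, and on a domain with a tip (iv) fails by Theorem \ref{thm:tip}.
\end{proof}

\begin{remark}
Infinite overshoot does not occur on an interval. There $\norm w_{L^4}^2\le C\norm w^{3/2}\norm w_1^{1/2}$, so the energy method gives $\frac d{dt}\norm w^2\le C(\norm w^2+\norm w^6)$. Data of norm at most $R$, $R\ge1$, keep norm at most $2R$ up to time $cR^{-4}$. The proof of Lemma \ref{lem:univ} also works on an interval, and hence $\Phi(R)\le CR^4$. What changes in the plane is that the $L^2$ norm is invariant under the scaling $w_0\mapsto Mw_0(M\,\cdot)$ of the equation.
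\end{remark}

\section{Examples}
The computations in \cite{kp} are carried out on $\Omega=(0,1)^2$. Its corner at the origin is a tip with $\gamma=1$. The datum \eqref{seed} equals $M$ on the quarter disc of radius $32\nu/M$, and $R_*=16\sqrt\pi\,\nu<29\nu$. This number depends neither on $g$ nor on $w_d$.

\begin{example}
Take a linear law $g(s)=ks$ on the unit square, with $\nu=0.01$. Whatever the gain $k>0$, Theorem \ref{thm:tip} and Remark \ref{rem:smooth} provide data in $C_c^\infty(\Omega)$ with $\norm{w_0}<0.29$ whose solutions exceed any prescribed $L^2$ norm. Moreover, as $M\to\infty$ the data $w_0^M$ tend to zero in $L^r(\Omega)$ for $1\le r<2$, and weakly in $L^2(\Omega)$. By Theorem \ref{thm:lin}, their solutions at a fixed time $t\leq t_1$ nevertheless stay above $\tau_0/(2t)$ on a fixed open set.
\end{example}

\begin{example}
Take $g(s)=ks+\kappa|s|^{r-1}s$ on the unit square, with $k,\kappa>0$ and $r\ge1$. For $r\ge2$ the estimate \eqref{U} holds. For $r<2$, we get $\norm{w^M(T_M)}\ge cM^{2-r}$ for large $M$ from \eqref{spread}. For $r=2$ and fixed $k$, letting $M\to\infty$ in \eqref{spread} shows that the constant $C$ in \eqref{U} is at least $c/\kappa$ when $\kappa$ is small. Even a logarithmic loss of growth is too much: the law $g(s)=ks+s|s|/\log(e+|s|)$ has $\Phi(29\nu)=\infty$.
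\end{example}

\section{Concluding Remarks}
On convex domains, the cubic term in the law of Kundu and Pani can be replaced by any positive multiple of $w|w|$, at the price of changing the constants in the $L^2$ decay estimate. Among admissible laws no further reduction is possible. On the unit square, slower growth does not even keep bounded sets of $L^2$ bounded along the flow.

Several questions are not settled here. We do not know whether $\Phi$ is finite for subquadratic laws on smooth domains, and we do not claim that the exponent $2$ in Theorem \ref{thm:flat} or the radius $R_*$ is optimal. Convexity enters through $d$, $\psi$ and the sign of the normal derivatives in Lemma \ref{lem:sub}, so nonconvex domains need further arguments. Finally, our results concern constant steady states. They do not decide the local question about forced steady states raised in \cite[Example 5.4]{kp}.

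\end{document}
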